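\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Regret Analysis for Optimistic Bandits\\ with Aggregate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coding agent can change its steering policy at every turn, yet it learns how well it did only when the task ends.
\citet{luan} model this as a bandit problem with turn-level hints and task-level aggregate rewards.
Their main theorem bounds the regret of an optimistic algorithm by $\mathcal O(\sqrt{KV}+KL\log(1+T/(KL)))$, for $K$ policies, $T$ turns, tasks of length at most $L$, and length-weighted squared prediction error $V$.
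However, their proof needs two-sided Hessian estimates for a constrained potential and a cancellation across the turns of each task.
We give a simpler, self-contained proof for the same algorithm, parameters, and assumptions.
It replaces both ingredients by one application of convexity per turn and a scalar completion of the square, and it lowers the coefficient of the prediction-error term from $48$ to $4$.
The same inequality also yields their guarantee for the adaptive algorithm.
\end{abstract}

\section{Introduction}

Activation steering changes the behavior of a language model by editing its hidden states.
In a long coding task, the most useful intervention may vary from turn to turn.
\citet{luan} therefore study online selection among $K$ steering policies.
Their learner sees predicted rewards, called \emph{hints}, before each turn, and sees only its total reward after each task.
Their main result (their Theorem~4.1) is a regret bound with leading term $\sqrt{KV}$, where $V$ measures the error of the hints.
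They also show that this term is unavoidable.

Their algorithm multiplies the current hint by $j$ at the $j$-th turn of a task, and the hard part of the analysis is to make use of this factor.
The original proof computes the Hessian of the potential on the simplex and controls it along every update segment.
A lower Hessian bound shows that the scaled hint earns a surplus.
An upper Hessian bound, summation by parts, and Young's inequality then show that the surplus pays for the movement of the distribution within the task.
We know of no other proof. This leads us to ask:

\emph{Can the scaled hint be analyzed one turn at a time, without measuring the curvature of the potential?}

\textbf{Contributions.}
(i)
We give such a proof of the main theorem of \citet{luan} (Theorem~\ref{thm:fixed}).
The idea is that, for a convex potential, one step gains at most a $1/j$ fraction of what a step $j$ times as long gains.
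The score used at turn $j$ is precisely the hint-based prediction of where this longer step ends.
The turn therefore costs one squared prediction error \emph{divided by $j$}, and these costs sum to the required order.
Only two elementary lemmas are needed, and we prove both.

(ii)
From the same inequality we derive the guarantee for their adaptive algorithm, which does not know $V$ (Theorem~\ref{thm:adaptive}).
This part is not needed for Theorem~\ref{thm:fixed}.
We do not revisit their lower bound or experiments.

\section{Related Work}

\paragraph{Optimistic Learning with Delays.}
Optimistic methods have regret that shrinks with the error of their hints~\citep{rakhlin,wei}.
Without delay, optimistic Follow-the-Regularized-Leader (FTRL) can be analyzed through convexity of its potential; see, for example, \citet{lugosi}.
The case $j=1$ of our main inequality is this standard argument.
\citet{flaspohler} reduce delayed learning to undelayed learning with poor hints, and we likewise compare with a sequence that is updated at every turn.
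Enlarging the optimistic step in proportion to the delay goes back at least to \citet{hsieh}; see also \citet{fujimoto}.
\citet{esposito} treat arbitrary delays with gradient feedback by regularizing toward several past iterates.
Our contribution is the observation that a secant inequality turns the enlarged hint directly into a factor $1/j$.

\paragraph{Bandits with Aggregate Feedback.}
The model and both algorithms below are due to \citet{luan}.
From their proofs we keep the potential, the accounting over epochs, and the smoothed comparator, for which they credit \citet{wei}.
We also keep their calculation of the probability that shared noise selects one policy throughout a task, whose two-distribution case appears in \citet{moulton} and \citet{lorberbom}.
Our auxiliary lemmas otherwise use familiar bandit techniques.
One compares optimality conditions to control probability ratios, as in \citet{masoudian}.
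The other bounds the stability term coordinate by coordinate, as in \citet{dann} and \citet{tsuchiya}.
The latter also use a fixed log-barrier to handle estimates of either sign.

\section{Problem Formulation}

There are $K\geq2$ policies and $T$ turns.
The turns are divided into consecutive tasks $\mathcal I_1,\ldots,\mathcal I_B$ of lengths $L_b\leq L$.
The learner knows $L$ and discovers the end of a task on reaching it.
Turn $t$ has a reward vector $r_t\in[0,1]^K$ and a hint vector $m_t\in[0,1]^K$.
These vectors and the partition are fixed before play.

At turn $t$ the learner sees $m_t$ and chooses $A_t\in[K]$.
Its only reward feedback is $R_b\triangleq\sum_{t\in\mathcal I_b}r_{t,A_t}$, received after task $b$.
With $d_t\triangleq r_t-m_t$, the regret and prediction error are
\[
\Reg_T\triangleq\max_{k\in[K]}\sum_{t=1}^T r_{t,k}-\E\sum_{b=1}^B R_b,
\qquad
V_b\triangleq L_b\sum_{t\in\mathcal I_b}\|d_t\|_\infty^2,
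\qquad
V\triangleq\sum_{b=1}^B V_b.
\]

\paragraph{Notations.}
We write $\Delta_K^\circ$ for the probability vectors with positive entries, $\odot$ for the coordinatewise product, and $s_+=\max\{s,0\}$.
The symbols $\E_b$ and $\mathbb P_b$ condition on the history before task $b$.
When discussing a single task $b$, we renumber its turns as $j=1,\ldots,n$, where $n=L_b$, and set
\[
\widetilde m_j\triangleq\sum_{i<j}m_i+jm_j,
\qquad
\widetilde d_j\triangleq\sum_{i<j}d_i+jd_j.
\]
Throughout, $\beta\triangleq6L$ and $\Lambda\triangleq\log(1+T/(\beta K))$.

\section{Method}

We first recall the fixed-coefficient algorithm and prove its regret bound. We then turn to the adaptive algorithm.

\subsection{Optimistic Steering with a Fixed Coefficient}
\label{sec:fixed}

For $\alpha>0$, define the Tsallis--log-barrier regularizer and its potential by
\[
\psi(p)=2\alpha\Bigl(\sqrt K-\sum_k\sqrt{p_k}\Bigr)+\beta\sum_k\log\frac1{Kp_k},
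\qquad
\Phi(x)=\max_{p\in\Delta_K^\circ}\{\langle x,p\rangle-\psi(p)\}.
\]
The function $\psi$ is strictly convex and tends to infinity at the boundary, so there is a unique maximizer $Q(x)$.
As a maximum of affine functions, $\Phi$ is convex.
By symmetry $Q(0)$ is uniform, so $\Phi(0)=0$.

\paragraph{Algorithm 1 \citep{luan}.}
Start from $G_0=0$ and process each task $b$ as follows.
\begin{enumerate}
\item Draw independent $\xi_1,\ldots,\xi_K\sim\operatorname{Exp}(1)$, to be used for the whole task.
\item At its $j$-th turn, compute $p_j=Q(G_{b-1}+\widetilde m_j)$ and play $A_j=\arg\min_k\xi_k/p_{j,k}$.
\item After its last turn, let $M_b=\sum_jm_j$, $Z_b=R_b-\sum_jm_{j,A_j}$, and
\[
\rho_{b,k}=\Bigl(\sum_{\ell=1}^K\max_{j\in[n]}\frac{p_{j,\ell}}{p_{j,k}}\Bigr)^{-1},
\qquad
w_k=\frac{\mathbb I\{A_1=\cdots=A_n=k\}}{\rho_{b,k}},
\qquad
\widehat D_b=Z_bw.
\]
\item Set $G_b=G_{b-1}+M_b+\widehat D_b$.
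\end{enumerate}

The second assertion below is Theorem~4.1 of \citet{luan}.
Their proof gives the first with $48$ in place of $4$.
Ours uses the two lemmas of Appendix~\ref{app:lemmas}.

\begin{theorem}\label{thm:fixed}
For every $\alpha>0$, Algorithm~1 satisfies
\begin{equation}\label{eq:explicit}
\Reg_T\leq2\alpha\sqrt K+\frac{4\sqrt K}{\alpha}V+2\beta K\Lambda.
\end{equation}
In particular, for $\alpha=\sqrt{24V}+\beta\sqrt K$,
\begin{equation}\label{eq:tuned}
\Reg_T\leq11\sqrt{KV}+6\beta K\Lambda
=\mathcal O\!\left(\sqrt{KV}+KL\log\Bigl(1+\frac T{KL}\Bigr)\right).
\end{equation}
\end{theorem}

\begin{proof}
Fix a task $b$. Given the earlier tasks, $p_1,\ldots,p_n$ are deterministic.
By Lemma~\ref{lem:sampling}, $A_j$ has conditional law $p_j$, and for all $j$ and $k$,
\begin{equation}\label{eq:weights}
\E_b[w_k]=1,\qquad 0\leq p_{j,k}w_k\leq2,
\qquad\text{and hence}\qquad
\E_b[(p_{j,k}w_k)^2]\leq2p_{j,k}.
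\end{equation}
For the analysis, split the score update into one step per turn:
\[
\widehat r_j=m_j+w\odot d_j,\qquad y_0=G_{b-1},\qquad y_j=y_{j-1}+\widehat r_j.
\]
Then $\E_b[\widehat r_j]=r_j$.
Moreover $y_n=G_{b-1}+M_b+\widehat D_b$, because $Z_b=\sum_jd_{j,k}$ whenever $w_k\neq0$.

\emph{One turn.}
Stretch the $j$-th step by a factor $j$. It then ends at
\[
z_j\triangleq y_{j-1}+j\widehat r_j=(G_{b-1}+\widetilde m_j)+w\odot\widetilde d_j,
\]
which is the score defining $p_j$ plus an error.
Since $\|\widetilde d_j\|_\infty\leq2L$, \eqref{eq:weights} gives $p_{j,k}w_k\widetilde d_{j,k}\leq4L$.
Lemma~\ref{lem:square} therefore yields
\[
\Phi(z_j)\leq\langle z_j,p_j\rangle-\psi(p_j)+C_j,
\qquad
C_j\triangleq\sum_k\frac{(p_{j,k}w_k\widetilde d_{j,k})^2}{\alpha\sqrt{p_{j,k}}+2L}.
\]
Also $\Phi(y_{j-1})\geq\langle y_{j-1},p_j\rangle-\psi(p_j)$ by the definition of $\Phi$.
As $y_j=(1-\frac1j)y_{j-1}+\frac1jz_j$, convexity and these two bounds give the main inequality,
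\begin{equation}\label{eq:secant}
\Phi(y_j)-\Phi(y_{j-1})
\leq\frac{\Phi(z_j)-\Phi(y_{j-1})}{j}
\leq\langle p_j,\widehat r_j\rangle+\frac{C_j}{j}.
\end{equation}

\emph{One task.}
The coefficients in $\widetilde d_j$ sum to less than $2j$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:errors}
\sum_{j=1}^n\frac{\|\widetilde d_j\|_\infty^2}{j}
\leq2\sum_{j=1}^n\Bigl(\sum_{i<j}\|d_i\|_\infty^2+j\|d_j\|_\infty^2\Bigr)=2V_b.
\end{equation}
The equality holds because each $\|d_i\|_\infty^2$ is counted $(n-i)+i=n$ times.
By~\eqref{eq:weights} and $\sum_k\sqrt{p_{j,k}}\leq\sqrt K$, we have $\E_b[C_j]\leq2\sqrt K\|\widetilde d_j\|_\infty^2/\alpha$. Thus
\begin{equation}\label{eq:cost}
\E_b\sum_{j=1}^n\frac{C_j}{j}\leq\frac{4\sqrt K}{\alpha}V_b.
\end{equation}

\emph{All tasks.}
Since $\E_b\sum_j\langle p_j,\widehat r_j\rangle=\E_b[R_b]$, summing~\eqref{eq:secant} over all turns and tasks gives
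\[
\E[\Phi(G_B)]\leq\E\sum_bR_b+\frac{4\sqrt K}{\alpha}V.
\]
On the other hand, $\E[G_B]=\sum_tr_t$, so $\E[\Phi(G_B)]\geq\sum_t\langle u,r_t\rangle-\psi(u)$ for every fixed $u\in\Delta_K^\circ$.
Let $u$ mix a best policy, with weight $1-\gamma$, and the uniform distribution, with weight $\gamma=\beta K/(T+\beta K)=e^{-\Lambda}$.
This mixture earns at most $\gamma T$ less than the best policy, and
\begin{equation}\label{eq:comparator}
\gamma T=\beta K(1-e^{-\Lambda})\leq\beta K\Lambda,
\qquad
\psi(u)\leq2\alpha\sqrt K+\beta K\Lambda,
\end{equation}
where the second bound uses $Ku_k\geq\gamma$. This proves~\eqref{eq:explicit}.

For the stated $\alpha$, the right side of~\eqref{eq:explicit} is at most $11\sqrt{KV}+2\beta K+2\beta K\Lambda$.
Since $\Reg_T\leq T$, the term $2\beta K$ may be replaced by $2\min\{T,\beta K\}$.
Finally, $\min\{s,1\}\leq2\log(1+s)$ for $s\geq0$ gives $\min\{T,\beta K\}\leq2\beta K\Lambda$, and~\eqref{eq:tuned} follows.
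\end{proof}

\begin{rmk}
Inequality~\eqref{eq:secant} does the work of the surplus and cancellation estimates in Lemma~A.5 of \citet{luan}.
It asks only for an upper bound on $\Phi$ at one point.
This removes the Hessian formula and matrix comparisons of their Lemma~A.3, the stability along residual segments in their Lemma~A.2, and the Taylor expansion in their Lemma~A.6.
We compare probabilities across turns only to bound the importance weights.
\end{rmk}

\subsection{Optimistic Steering with an Adaptive Coefficient}

To avoid knowing $V$, \citet{luan} use restarts in the style of AdaHedge~\citep{vanerven}.

\paragraph{Algorithm 2 \citep{luan}.}
Start from $H_0=4\beta K$, $G_0=0$, and $S_0=0$.
On task $b$, run steps 1--3 of Algorithm~1 with $\alpha=H_{b-1}/(4\sqrt K)$ and, with the same $\alpha$, compute
\[
\delta_b=\Phi(G_{b-1}+M_b+\widehat D_b)-\Phi(G_{b-1})-\sum_j\langle p_j,m_j\rangle-Z_b.
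\]
If $S_{b-1}+\delta_b>H_{b-1}$, begin a new epoch with $H_b=2H_{b-1}$, $G_b=0$, and $S_b=0$.
Otherwise perform step~4 and set $H_b=H_{b-1}$ and $S_b=S_{b-1}+\delta_b$.

The next theorem is proved in Appendix~\ref{app:adaptive}.

\begin{theorem}\label{thm:adaptive}
Algorithm~2, which uses neither $T$ nor $V$, satisfies
\[
\Reg_T=\mathcal O\!\left(\sqrt{KV}+KL\Lambda\bigl[1+\log(1+\Lambda)\bigr]\right).
\]
\end{theorem}

Since $\log(1+\Lambda)\leq\Lambda\leq\log(1+T/(KL))$, this implies Theorem~4.2 of \citet{luan}.
The additive term is smaller than the one they state, although it can also be extracted from an intermediate bound in their Appendix~B.

\section{Conclusion}

We reproved both hint-dependent regret bounds of \citet{luan} without changing their algorithms.
The proof explains the scaled hint: multiplying the current hint by $j$ divides the cost of the turn by $j$, which offsets the accumulation of $j$ unobserved prediction errors.
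This mechanism rests on convexity alone.

\appendix

\section{Auxiliary Lemmas for Theorem~\ref{thm:fixed}}
\label{app:lemmas}

Both lemmas hold for every $\alpha>0$. They use the first-order condition for $p=Q(x)$:
\begin{equation}\label{eq:kkt}
x_k+\frac{\alpha}{\sqrt{p_k}}+\frac{\beta}{p_k}\quad\text{does not depend on }k.
\end{equation}
The first lemma describes the sampling rule and bounds the importance weights.

\begin{lemma}\label{lem:sampling}
In task $b$, for all $j\in[n]$ and $k\in[K]$,
\[
\mathbb P_b(A_j=k)=p_{j,k},
\qquad
\mathbb P_b(A_1=\cdots=A_n=k)=\rho_{b,k}\geq p_{j,k}/2.
\]
\end{lemma}

\begin{proof}
Let $I\subseteq[n]$ be nonempty and put $a_\ell=\max_{i\in I}p_{i,\ell}/p_{i,k}$, so that $a_k=1$.
Outside a null set of ties, $k$ is played at every turn of $I$ if and only if $\xi_\ell\geq a_\ell\xi_k$ for all $\ell\neq k$.
This has probability $\int_0^\infty e^{-s}\prod_{\ell\neq k}e^{-a_\ell s}\,ds=1/\sum_\ell a_\ell$.
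Taking $I=\{j\}$ and $I=[n]$ gives the two equalities.

For $i<j$, the entries of $\widetilde m_j-\widetilde m_i=\sum_{i<s<j}m_s+jm_j-(i-1)m_i$ lie in $[1-i,\,2j-i-1]$, an interval of length less than $2L$.
Hence any two of the task's distributions have the form $p=Q(x)$ and $q=Q(x+v)$ with $v_k-v_\ell\leq2L$ for all $k,\ell$.
Suppose $q_k>p_k$, and choose $\ell$ with $q_\ell<p_\ell$.
On passing from $(x,p)$ to $(x+v,q)$, the expression in~\eqref{eq:kkt} changes by at least $v_\ell$ in coordinate $\ell$, and by at most $v_k+\beta/q_k-\beta/p_k$ in coordinate $k$.
The two changes are equal, so
\[
\frac1{p_k}-\frac1{q_k}\leq\frac{v_k-v_\ell}{\beta}\leq\frac13,
\qquad\text{whence}\qquad
\frac{q_k}{p_k}\leq1+\frac{q_k}{3}\leq\frac43.
\]
Thus $p_{i,k}\leq\frac43p_{j,k}$ for all $i,j,k$, and $\rho_{b,k}^{-1}\leq\frac{16}9\sum_\ell p_{j,\ell}/p_{j,k}\leq2/p_{j,k}$.
\end{proof}

The second lemma bounds the cost of optimizing an inaccurate score.

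\begin{lemma}\label{lem:square}
If $p=Q(x)$ and $v\in\mathbb R^K$ satisfies $p_kv_k\leq4L$ for all $k$, then
\[
\Phi(x+v)\leq\langle x+v,p\rangle-\psi(p)+\sum_k\frac{(p_kv_k)^2}{\alpha\sqrt{p_k}+2L}.
\]
\end{lemma}

\begin{proof}
Let $q=Q(x+v)$. Write $q_k=p_k(1+h_k)^2$ with $h_k>-1$, and put $c_k=\alpha\sqrt{p_k}+\beta$.
Using~\eqref{eq:kkt} and $\sum_k(q_k-p_k)=0$ in the first line, and $\log(1+h)\leq h$ in the second,
\begin{align*}
\langle x+v,q-p\rangle&=\sum_k(p_kv_k-c_k)(2h_k+h_k^2),\\
\psi(p)-\psi(q)&=\sum_k\bigl(2\alpha\sqrt{p_k}\,h_k+2\beta\log(1+h_k)\bigr)\leq\sum_k2c_kh_k.
\end{align*}
By hypothesis $c_k-p_kv_k\geq\alpha\sqrt{p_k}+2L$. Adding the two lines therefore gives
\[
\Phi(x+v)-\langle x+v,p\rangle+\psi(p)
\leq\sum_k\bigl(2p_kv_kh_k-(\alpha\sqrt{p_k}+2L)h_k^2\bigr).
\]
Now apply $2ah-ch^2\leq a^2/c$, valid for $c>0$, to each term.
\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}
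\label{app:adaptive}

\begin{proof}
The score and coefficient of each task are determined by earlier tasks, so \eqref{eq:weights}--\eqref{eq:cost} still hold.
Summing~\eqref{eq:secant} over task $b$ gives
\[
\delta_b\leq U_b\triangleq
\sum_j\bigl(\langle p_j,w\odot d_j\rangle-d_{j,A_j}\bigr)+\sum_j\frac{C_j}{j}.
\]
The first sum has conditional mean zero.
Since $w_k=0$ for $k\neq A_j$, its $j$-th term equals $(p_{j,A_j}w_{A_j}-1)d_{j,A_j}$.
By~\eqref{eq:weights}, the first sum is thus at most $\sum_j\|d_j\|_\infty\leq\sqrt{V_b}$ in absolute value.
For the same reasons $0\leq C_j\leq2\|\widetilde d_j\|_\infty^2/L$, so by~\eqref{eq:errors} the second sum lies in $[0,4V_b/L]$.
Using $V_b\leq L^2$ and~\eqref{eq:cost}, we obtain
\begin{equation}\label{eq:U}
|U_b|\leq5\sqrt{V_b}\leq5L,
\qquad
\E_b[U_b]\leq\frac{16KV_b}{H_{b-1}}.
\end{equation}

We next bound the final threshold, using a squared positive part as in the approachability argument of \citet{blackwell}.
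There are $J=1+\log_2(H_B/H_0)$ epochs, the last possibly empty.
Let $\sigma_i$ be the sum of $\delta_b$ over epoch $i$.
Telescoping within epochs and using $(S_{b-1}+\delta_b)_+\leq|(S_{b-1})_++U_b|$,
\[
Y\triangleq\sum_{i=1}^J(\sigma_i)_+^2
=\sum_{b=1}^B\bigl[(S_{b-1}+\delta_b)_+^2-(S_{b-1})_+^2\bigr]
\leq\sum_{b=1}^B\bigl[2(S_{b-1})_+U_b+U_b^2\bigr].
\]
Since $S_{b-1}\leq H_{b-1}$, \eqref{eq:U} gives $\E[Y]\leq(32K+25)V\leq49KV$.
If there is a restart, the epoch ended by the last restart has $\sigma_i>H_B/2$.
In every case, then, $H_B\leq H_0+2\sqrt Y$, and
\begin{equation}\label{eq:H}
\E[H_B]\leq4\beta K+14\sqrt{KV}.
\end{equation}

Finally, take $u$ as in~\eqref{eq:comparator} and consider an epoch $i$ with threshold $H\geq H_0\geq48L$.
The restart rule and~\eqref{eq:U} give $\sigma_i\leq H+5L\leq3H/2$, while~\eqref{eq:comparator} gives $\psi(u)\leq H/2+\beta K\Lambda$.
Telescoping the definition of $\delta_b$ from score zero and using $\Phi(x)\geq\langle x,u\rangle-\psi(u)$,
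\[
\sum_{b\text{ in epoch }i}\Bigl(\langle u,M_b+\widehat D_b\rangle-\sum_{t\in\mathcal I_b}\langle p_t,m_t\rangle-Z_b\Bigr)
\leq\psi(u)+\sigma_i\leq2H+\beta K\Lambda.
\]
The summand for task $b$ has conditional mean $\sum_{t\in\mathcal I_b}\langle u,r_t\rangle-\E_b[R_b]$, and the thresholds of all epochs sum to at most $2H_B$.
Sum over epochs, then take expectations and add $\gamma T\leq\beta K\Lambda$:
\[
\Reg_T\leq4\E[H_B]+\beta K\Lambda\,(\E[J]+1).
\]
The inequality $\log_2s\leq s$ gives $J\leq1+\log_2(1+\Lambda)+H_B/((1+\Lambda)H_0)$.
With $H_0=4\beta K$ and~\eqref{eq:H}, it follows that
\[
\Reg_T\leq\tfrac{17}4\E[H_B]+\beta K\Lambda\bigl[2+\log_2(1+\Lambda)\bigr]
\leq60\sqrt{KV}+17\beta K+\beta K\Lambda\bigl[2+\log_2(1+\Lambda)\bigr].
\]
As in Theorem~\ref{thm:fixed}, $\Reg_T\leq T$ lets us replace $17\beta K$ by $34\beta K\Lambda$, which completes the proof.
\end{proof}

\end{document}
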